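# The Exact Approximability of Two-Stage Robust Packing under Arbitrarily Coupled Uncertain Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage adjustable robust packing problems whose second-stage matrix ranges over an arbitrary compact convex set of non-negative $m\times n$ matrices. For such sets, static solutions can lose a factor of $m$. We instead fix in advance a quota of each resource for each variable, and let the variable react to its own column. If every column lies in a non-negative linear image of a convex set $D$, these policies lose at most an explicit factor $\rho(D)$, however the columns are coupled. For polyhedral uncertainty, they can be computed within a factor $1+\epsilon$ by one linear program of polynomial size.

The factor is exact in two senses. It equals the worst-case adaptivity gap of the class of all policies in which each variable sees only its own column. And when $D$ is a rational polyhedron, no polynomial-time algorithm has a smaller constant ratio unless $\mathbf P=\mathbf{NP}$. The threshold is $1$ for diagonal matrices, $4/3$ for fractional scheduling with uncertain processing times, and $k$ for columns supported on $k$ known rows. We also prove a bound of $O((k+\log n)\log m)$ for column-wise and constraint-wise sets that are coupled by arbitrary convex constraints on $k$ statistics of each column.

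## 1 Introduction

Adjustable robust optimization models decisions that are made partly before and partly after uncertain data are revealed. When only the right-hand side is uncertain, efficient policies with strong guarantees are known for broad classes of problems (El Housni and Goyal [11], El Housni et al. [9]). Much less is known when the uncertainty multiplies the second-stage variables. In that case even the best affine policy is hard to compute in general (Ben-Tal et al. [4]).

We consider the packing problem $\Pi_{\mathsf{AR}}$ studied by Awasthi, Goyal and Lu [2]:

$$
\begin{aligned}
z_{\mathsf{AR}}&=\sup\{c^Tx+\Phi(h-Ax)\mid Ax\le h,\ x\ge 0\},\\
\Phi(g)&=\inf_{B\in\mathcal U}\ \max\{d^Ty\mid By\le g,\ y\ge0\}.
\end{aligned}\tag{1.1}
$$

Here $c\ge0$, $d>0$, the matrix $A$ has arbitrary signs, and $\mathcal U\subseteq\mathbb R^{m\times n}_+$ is compact and convex. We write $b_j$ for column $j$ of $B$. We assume that the problem is feasible and that $z_{\mathsf{AR}}<\infty$, so no column vanishes on all of $\mathcal U$. The set $\mathcal U$ need not be full-dimensional or down-monotone.

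Rows represent resources and columns represent demands. In multi-server scheduling, a variable is the fraction of a job placed on a server. Its column has a $1$ in the row of the job and an uncertain processing time in the row of the server. In network revenue management, a request uses uncertain amounts of a few known resources. In both examples each column is simple, but different columns may be related in complicated ways.

The standard approximation is the static problem

$$
z_{\mathsf{Rob}}=\sup\{c^Tx+d^Ty\mid Ax+By\le h\ \ \forall B\in\mathcal U,\ x,y\ge0\},
$$

which goes back to Soyster [20]. Bertsimas, Goyal and Lu [5] characterize its loss by a measure of non-convexity. The loss is $m$ already for

$$
\mathcal U=\Big\{\mathsf{diag}(\xi)\ \Big|\ \xi\ge0,\ \sum_i\xi_i\le1\Big\}.\tag{1.2}
$$

El Housni and Goyal [10] show that piecewise static policies with polynomially many pieces are not significantly better in the worst case. Bertsimas et al. [6] give computable bounds on the effect of coupling across constraints.

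Awasthi et al. [2] exclude sets such as (1.2) by requiring each constraint on $\mathcal U$ to involve a single row or a single column. For these *column-wise and constraint-wise* sets, they bound the static loss by $O(\log n\log(m+n))$ and prove $\Omega(\log n)$ hardness of approximation. Thus, within their class, a simple policy is close to the best efficient algorithm. We ask which policy plays this role when that restriction is removed.

### 1.1 Our Contributions.

The answer depends on the geometry of one column. For non-negative vectors $b$ and $\bar b$, let

$$
\theta(b,\bar b)=\sup\{\theta\ge0\mid\theta b\le\bar b\}=\min_{i:\,b_i>0}\ \bar b_i/b_i .
$$

For a convex set $D\subseteq\mathbb R^r_+$ containing a non-zero vector, define $\rho(D)$ by

$$
\frac1{\rho(D)}=\inf\ \mathbb E\big[\theta(b,\mathbb Eb)\big],\tag{1.3}
$$

where the infimum is over finitely supported random vectors $b\in D$. The expectation is the average level of service of a random demand that is given exactly its mean requirements.

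We say that $\mathcal U$ has *column type* $D$ if there are matrices $G_j\in\mathbb R_+^{m\times r}$ such that $b_j\in G_jD$ for all $B\in\mathcal U$ and all $j$. This places no restriction on the coupling between columns. A policy is *local* if each $y_j$ is a function of $b_j$ alone. Let $z_{\mathsf{Loc}}$ be the supremum of the worst-case values of feasible local policies.

**Exact approximability.** We introduce *quota policies*, which are local and are found by convex programming. For instances of column type $D$, the following three quantities all equal $\rho(D)$:

1. the worst-case ratio of quota policies (Theorems 4.1 and 4.3);
2. the worst-case adaptivity gap $z_{\mathsf{AR}}/z_{\mathsf{Loc}}$ of all local policies (Theorem 4.3);
3. the infimum of the ratios achievable in polynomial time, when $D$ is a rational polyhedron, $\mathcal U$ is a polytope and $\mathbf P\ne\mathbf{NP}$ (Theorems 2.1, 3.2 and 4.1).

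The hardness applies both to estimating $z_{\mathsf{AR}}$ and to finding a first-stage solution. Lemma 4.2 gives the following values.

| Form of each column | Type $D$ | $\rho(D)$ |
|---|---|---|
| Known bundle of uncertain size | $\mathbb R_+$ | $1$ |
| Known part plus one such bundle | $\{1\}\times\mathbb R_+$ | $4/3$ |
| Known part plus $k\ge2$ such bundles | $\{1\}\times\mathbb R^k_+$ | $k$ |
| Arbitrary entries in $k$ known rows | $\mathbb R^k_+$ | $k$ |
| Affine in $k$ parameters | any $k$-dimensional set | $\le k+1$ |
| In a non-negative ellipsoid of any dimension | that ellipsoid | $\le2$ |

In particular, every convex set of diagonal matrices, including (1.2), admits an exact convex reformulation. The scheduling problem above has ratio $4/3$ for every compact convex set of processing times, and this is best possible.

**Coupled column-wise and constraint-wise sets.** A column may have high dimension and yet interact with the other columns only through row constraints and $k$ statistics, such as its norm. For these sets, defined in Section 5, quota policies are an $O((k+\log n)\log m)$-approximation. The class of [2] is the case $k=0$. Its $O(\log n\log(m+n))$ guarantee therefore survives arbitrary convex coupling of $O(\log n)$ statistics per column. Static solutions lose a factor of $m$ already at $k=1$.

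**Related techniques.** Dividing resources among subproblems is the classical decomposition of Kornai and Lipták [16]. Papadimitriou and Yannakakis [18] study packing with local information in a different model. Truncated affine rules appear in Chen et al. [8]. For $D=\mathbb R^k_+$, our dual is closely related to the convex hull of a bilinear covering constraint, found by Tawarmalani et al. [21]. Other borrowed tools are credited where they are used.

**Outline.** Section 2 proves the hardness results. Section 3 presents the quota problem and its dual. Section 4 determines the adaptivity gap of local policies, and Section 5 treats coupled column-wise and constraint-wise sets. Section 6 extends the results to multiple stages.

## 2 Hardness of Approximation.

Whenever a polytope is part of the input, it is given by rational linear inequalities, possibly with auxiliary variables.

**Theorem 2.1.** *Let $D\subseteq\mathbb R_+^r$ be a rational polyhedron and let $1\le\gamma<\rho(D)$. Consider instances of $\Pi_{\mathsf{AR}}$ in which $\mathcal U$ is a polytope of column type $D$. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm does either of the following:*

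*(i) compute a number in $[z_{\mathsf{AR}}/\gamma,\ z_{\mathsf{AR}}]$, even when $A=0$ and $c=0$;*

*(ii) compute a feasible $x$ with $c^Tx+\Phi(h-Ax)\ge z_{\mathsf{AR}}/\gamma$.*

We first put a near-extremal distribution for (1.3) into a convenient form.

**Lemma 2.2.** *Let $D$ be convex and let $1\le\gamma<\rho(D)$. There are non-zero vectors $b^0,\dots,b^{N-1}\in D$, not necessarily distinct, whose average $\bar b$ satisfies*

$$
\mu:=\frac1N\sum_{s}\theta(b^s,\bar b)<\frac1\gamma .
$$

*If $D$ is a rational polyhedron, the vectors can be chosen rational.*

*Proof.* Take a distribution with $\mathbb E\theta(b,\mathbb Eb)<1/\gamma$. Its atoms are non-zero, since $\theta(0,\cdot)=\infty$. For each atom, fix a coordinate attaining the minimum that defines $\theta$. Using these fixed coordinates gives an upper bound on $\mathbb E\theta$ that is tight at the given distribution and continuous near it. We may therefore perturb the probabilities to rational values. If $D$ is a rational polyhedron, we may do the same with the atoms. Repeating atoms makes the distribution uniform. □

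Coordinates on which all $b^s$ vanish can be discarded, so we assume $\bar b>0$. At least two coordinates remain, since in one dimension Jensen's inequality gives $\mu\ge1$. Let

$$
\sigma^2=\frac1N\sum_s\sum_i\big(b^s_i/\bar b_i-1\big)^2 .
$$

A *Label Cover* instance consists of a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,w)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $w$. The value is the largest fraction of edges that one labeling satisfies.

We use the following consequence of the PCP theorem [1] and parallel repetition [19]. Given a SAT formula of size $M$ and an integer $t\ge 1$, one can construct in time $M^{O(t)}$ an instance with $|\Sigma|=2^{O(t)}$. Its value is $1$ if the formula is satisfiable, and at most $\delta=2^{-t}$ otherwise.

**The reduction.** As in hardness proofs for quadratic programming [3, 12], we work with a polytope of fractional labelings. Let $P$ consist of all $p\ge0$ such that

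$$
\sum_{a\in\Sigma}p_u(a)\le1\quad\text{for every vertex }u,\qquad
p_u(a)\le p_w(\pi_e(a))\quad\text{for all }e=(u,w),\ a\in\Sigma .
$$

Let $\mathcal F$ be a family of maps $\Sigma\to\{0,\dots,N-1\}$ whose values are uniform and pairwise independent when $f\in\mathcal F$ is chosen uniformly. For constant $\Sigma$, take all maps.

Create one column for each $(e,f)\in E\times\mathcal F$, with objective coefficient $1/(|E||\mathcal F|)$. Give it its own rows, with capacities $\bar b$. For $e=(u,w)$, its entries in these rows are

$$
b_{e,f}(p)=\bar b+\sum_{a\in\Sigma}p_u(a)\big(b^{f(a)}-\bar b\big).
$$

This is a convex combination of the $b^s$. As $p$ ranges over $P$, we obtain a polytope $\mathcal U$ of column type $D$. With $A=0$ and $c=0$,

$$
z_{\mathsf{AR}}=\inf_{p\in P}\ \mathbb E_{e,f}\ \theta\big(b_{e,f}(p),\bar b\big).
$$

**Lemma 2.3.** *This instance has $z_{\mathsf{AR}}\le1$. If the Label Cover value is $1$, then $z_{\mathsf{AR}}\le\mu$. If the value is at most $\delta$, then $z_{\mathsf{AR}}\ge1/(1+\sigma\sqrt\delta)$.*

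*Proof.* The point $p=0$ gives the first claim. The indicator of a labeling that satisfies all edges lies in $P$. For this point, $b_{e,f}(p)$ is uniform on the list $b^0,\dots,b^{N-1}$, which gives the second claim.

For the third, fix $p\in P$. Label the vertices independently, giving $u$ the label $a$ with probability at least $p_u(a)$. The expected fraction of satisfied edges is at most $\delta$, so

$$
\mathbb E_e\sum_ap_u(a)^2\le\mathbb E_e\sum_ap_u(a)\,p_w(\pi_e(a))\le\delta .
$$

Let $X$ be the Euclidean norm of the vector with entries $b_{e,f}(p)_i/\bar b_i-1$. Pairwise independence gives

$$
\mathbb EX^2=\sigma^2\,\mathbb E_e\sum_ap_u(a)^2\le\sigma^2\delta .
$$

Since $b_{e,f}(p)\le(1+X)\bar b$, Jensen's inequality gives $\mathbb E\theta\ge1/(1+\mathbb EX)\ge1/(1+\sigma\sqrt\delta)$. □

**Proof of Theorem 2.1.** Choose a constant $\delta$ so small that

$$
\eta:=\frac1{\gamma(1+\sigma\sqrt\delta)}-\mu>0 .
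$$

An algorithm as in (i) returns at most $\mu$ on satisfiable formulas and at least $\mu+\eta$ on the others. This proves (i).

For (ii) we use a pruning argument from the theory of membership comparable sets (see Ogihara [17]). Fix an integer $L>1/\eta$. Given formulas $F_1,\dots,F_L$, apply the reduction to each of the formulas $\bigvee_{l'\ne l}F_{l'}$. Let $g^l$ and $z_l$ be the capacity vector and the value of the $l$-th instance.

Place these instances on disjoint rows and columns, with the product uncertainty set. Introduce first-stage variables $x\in\mathbb R^L_+$ with $\sum_lx_l\le1$ and $c=0$. Give block $l$ the capacities $x_lg^l$. The objective value of $x$ is then $\sum_lx_lz_l$.

Suppose that $F_l$ is the only satisfiable formula. Then $1/(1+\sigma\sqrt\delta)\le z_l\le1$, and $z_{l'}\le\mu$ for $l'\ne l$. Any $\gamma$-approximate $x$ satisfies

$$
\mu+\eta\le\sum_{l'}x_{l'}z_{l'}\le x_l+\mu ,
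$$

so $x_l>1/L$. Consequently, for any input formulas, an index minimizing $x_l$ never belongs to the only satisfiable one. Deleting that formula preserves the satisfiability of the disjunction.

To decide SAT, start with a list containing the input formula. For each variable in turn, replace every formula by its two restrictions. Then apply the deletion rule to groups of $L$ formulas until fewer than $L$ remain. At the end all formulas are constants. The whole procedure takes polynomial time. □

Part (ii) uses negative entries of $A$, which model investment in capacity. This is necessary when $\gamma\ge2$. Indeed, if $A\ge0$, half of an optimal solution of $\max\{c^Tx\mid Ax\le h,\ x\ge0\}$ leaves capacity at least $h/2$. It is a $2$-approximate first-stage solution because $\Phi$ is monotone and homogeneous.

### 2.1 General Non-negative Polytopes.

Awasthi et al. [2] prove an almost polynomial hardness factor for column-wise instances with negative coefficients. With coupling, non-negative data suffice.

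**Corollary 2.4.** *Fix $0<\epsilon<1$. Unless $\mathbf{NP}$ has quasi-polynomial-time algorithms, $z_{\mathsf{AR}}$ cannot be approximated in polynomial time within $2^{\log^{1-\epsilon}(m+n)}$ for polytopes $\mathcal U\subseteq\mathbb R^{m\times n}_+$.*

*Proof.* Let $k=2^\kappa$ with $\kappa=\lceil\log^CM\rceil$, and take the $b^s$ to be the $k$ unit vectors of $\mathbb R^k$. Then $\mu=1/k$ and $\sigma\le k$. With $\delta=k^{-2}$, Lemma 2.3 gives a gap of $k/2$.

Affine maps over a field of characteristic two, truncated to $\kappa$ bits, give a family $\mathcal F$ of size polynomial in $k$ and $|\Sigma|$. Hence the instance has size $M^{O(\kappa)}$, and $\log(m+n)=O(\kappa^{1+1/C})$. Taking $C>1/\epsilon$ proves the claim. □

## 3 The Quota Problem and its Dual.

### 3.1 Quota Policies.

A *description* of $\mathcal U$ is a compact convex set $\mathcal W$ of pairs $(B,\xi)$ whose projection on $B$ is $\mathcal U$. Here $\xi=(\xi_1,\dots,\xi_n)$, and $\xi_j$ is a vector attached to column $j$. Let $\mathcal W_j$ be the projection of $\mathcal W$ on $(b_j,\xi_j)$. Every set has the *default description* $\xi_j=b_j$.

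We give demand $j$ the quota $q_{ij}+s_{ij}B_{ij}$ of resource $i$. The quota problem $\Pi_{\mathsf{Quo}}$ has variables $x,q,s\ge0$, a scalar $z$, and affine functions $a_1,\dots,a_n$. It maximizes $c^Tx+z$ subject to the following constraints for all $(B,\xi)\in\mathcal W$:

$$
z\le\sum_jd_j\,a_j(\xi_j),\tag{3.1}
$$

$$
B_{ij}\,a_j(\xi_j)\le q_{ij}+s_{ij}B_{ij}\qquad\forall i,j,\tag{3.2}
$$

$$
(Ax)_i+\sum_j(q_{ij}+s_{ij}B_{ij})\le h_i\qquad\forall i.\tag{3.3}
$$

All constraints are linear in the variables. Let $z_{\mathsf{Quo}}$ be the supremum of the objective. A feasible solution defines the *quota policy*

$$
y_j(b_j)=\max\{a_j(\xi_j)^+\mid(b_j,\xi_j)\in\mathcal W_j\}.
$$

For the default description, this is the positive part of an affine function of $b_j$.

**Lemma 3.1.** *The quota policy is feasible and has worst-case value at least $c^Tx+z$. Moreover,*

$$
z_{\mathsf{Rob}}\le z_{\mathsf{Quo}}\le z_{\mathsf{Loc}}\le z_{\mathsf{AR}}.
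$$

*Proof.* The right side of (3.2) is non-negative, so $B_{ij}y_j(b_j)\le q_{ij}+s_{ij}B_{ij}$. Feasibility follows from (3.3), and the bound on the value follows from (3.1). A static solution $y$ is represented by $a_j\equiv y_j$, $s_{ij}=y_j$ and $q=0$. □

**Theorem 3.2.** *If $\mathcal W$ is a polytope, then $\Pi_{\mathsf{Quo}}$ is equivalent to a second-order cone program of polynomial size. A feasible solution of value at least $(1-\epsilon)z_{\mathsf{Quo}}$ can be found from one linear program, in time polynomial in the input size and $1/\epsilon$.*

The proof is in Appendix B.

### 3.2 Fractional Scenarios.

By weak duality, any $B\in\mathcal U$ and $v\ge0$ with $B^Tv\ge d$ certify that $\Phi(g)\le g^Tv$. The dual of the quota problem is a relaxation of such certificates.

A *fractional scenario* for a vector $d\ge0$ consists of:

- a vector $v\in\mathbb R^m_+$, a point $(\bar B,\bar\xi)\in\mathcal W$, and matrices $B^1,\dots,B^m\in\mathcal U$;
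- for each $j$, a probability vector $(\lambda_{ij})_{i\in[m]}$ and points $(b^{ij},\xi^{ij})\in\mathcal W_j$, $i\in[m]$.

With $\beta_{ij}=\min\{b^{ij}_i,\,B^i_{ij}\}$, these must satisfy

$$
\sum_i\lambda_{ij}\,\xi^{ij}=\bar\xi_j,\qquad v_i\beta_{ij}\ge d_j\lambda_{ij}\qquad\forall i,j.\tag{3.4}
$$

Call $\mathcal W$ *$\gamma$-roundable* if, for all $d,g\ge0$ and every fractional scenario for $d$, there are $B\in\mathcal U$ and $v'\ge0$ with $B^Tv'\ge d$ and $g^Tv'\le\gamma\,g^Tv$.

**Lemma 3.3.** *If $\mathcal W$ is $\gamma$-roundable and $\gamma\ge1$, then $z_{\mathsf{AR}}\le\gamma\,z_{\mathsf{Quo}}$.*

*Proof.* We use semi-infinite duality [14] in the following form. Consider a linear program with finitely many variables, whose constraint data depend continuously on an index in a compact set. If the program is strictly feasible and has a finite value, then its dual has a finitely supported solution of the same value.

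Fix a feasible $x$ and let $g=h-Ax$. Let $I_0=\{i\mid g_i=0\}$. Let $J_0$ be the set of columns $j$ such that $B_{ij}>0$ for some $i\in I_0$ and $B\in\mathcal U$.

Set $a_j=0$ for $j\in J_0$, and set $q_{ij}=s_{ij}=0$ whenever $i\in I_0$ or $j\in J_0$. The constraints (3.2) and (3.3) with these indices hold automatically, and we drop them. Let $V$ be the supremum of $z$ in the remaining problem. Then $z_{\mathsf{Quo}}\ge c^Tx+V$, so $V$ is finite. The remaining problem is strictly feasible: take $a_j=0$, $z=-1$, and small positive $q$ and $s$.

Consider an optimal dual solution.

- The multipliers of (3.1) sum to one. Let $(\bar B,\bar\xi)$ be their barycenter.
- Let $v_i$ be the total multiplier of (3.3) for row $i$, and let $B^i$ be the corresponding barycenter, chosen arbitrarily if $v_i=0$. Put $v_i=0$ on $I_0$. Then $g^Tv=V$.
- The multipliers of (3.2) form finitely supported measures $\nu_{ij}$ on $\mathcal W_j$. Put $\nu_{ij}=0$ for $i\in I_0$.

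For $j\notin J_0$, the dual constraints for $a_j$, $q_{ij}$ and $s_{ij}$ are

$$
\sum_i\int b_i\,(1,\xi_j)\,d\nu_{ij}=d_j\,(1,\bar\xi_j),\qquad
\int d\nu_{ij}\le v_i,\qquad
\int b_i\,d\nu_{ij}\le v_iB^i_{ij}.
$$

Let $\lambda_{ij}=d_j^{-1}\int b_i\,d\nu_{ij}$. If $\lambda_{ij}>0$, let $(b^{ij},\xi^{ij})$ be the barycenter of the probability measure $b_i\,d\nu_{ij}/(d_j\lambda_{ij})$. Otherwise choose it arbitrarily in $\mathcal W_j$.

The first dual constraint gives $\sum_i\lambda_{ij}=1$ and the equality in (3.4). The third gives $d_j\lambda_{ij}\le v_iB^i_{ij}$. By the Cauchy–Schwarz inequality,

$$
(d_j\lambda_{ij})^2\le\int d\nu_{ij}\int b_i^2\,d\nu_{ij}\le v_i\cdot d_j\lambda_{ij}\,b^{ij}_i .
$$

Hence (3.4) holds for $j\notin J_0$. For $j\in J_0$, take any probability vector and let every point be $(\bar b_j,\bar\xi_j)$. We now have a fractional scenario for the vector obtained from $d$ by setting its entries in $J_0$ to zero.

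Rounding gives $B\in\mathcal U$ and $v'\ge 0$ with $g^Tv'\le\gamma V$ and $b_j^Tv'\ge d_j$ for $j\notin J_0$. By convexity, some $B^\circ\in\mathcal U$ is positive in every entry that does not vanish on all of $\mathcal U$. For $0<\epsilon<1$, replace $B$ by $(1-\epsilon)B+\epsilon B^\circ$ and $v'$ by $v'/(1-\epsilon)$. Then increase $v'$ on $I_0$, at no cost, until the columns in $J_0$ are covered as well.

Letting $\epsilon\to0$ gives $\Phi(g)\le\gamma V$. Since $c^Tx\ge0$, we conclude that $c^Tx+\Phi(g)\le\gamma z_{\mathsf{Quo}}$. □

## 4 Adaptivity Gap of $\rho(D)$ for Local Policies.

### 4.1 The Upper Bound.

**Theorem 4.1.** *Let $\mathcal U\subseteq\mathbb R_+^{m\times n}$ be any compact convex set, and let $D_j=\{b_j\mid B\in\mathcal U\}$. For the default description,*

$$
z_{\mathsf{AR}}\le\max_j\rho(D_j)\cdot z_{\mathsf{Quo}}.
$$

*In particular, if $\mathcal U$ has column type $D$, then $z_{\mathsf{AR}}\le\rho(D)\,z_{\mathsf{Quo}}$.*

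*Proof.* Let $\rho=\max_j\rho(D_j)$ and consider a fractional scenario. For the default description, (3.4) says that $\bar b_j=\sum_i\lambda_{ij}b^{ij}$. If $d_j>0$, it also implies that $b^{ij}_i>0$ whenever $\lambda_{ij}>0$. Therefore

$$
\bar b_j^{\,T}v\ \ge\ d_j\sum_{i:\,\lambda_{ij}>0}\lambda_{ij}\frac{\bar B_{ij}}{b^{ij}_i}
\ \ge\ d_j\sum_{i:\,\lambda_{ij}>0}\lambda_{ij}\,\theta(b^{ij},\bar b_j)\ \ge\ \frac{d_j}{\rho}.
$$

The pair $(\bar B,\rho v)$ shows that $\mathcal W$ is $\rho$-roundable, and Lemma 3.3 applies.

For the last claim, every finitely supported distribution on $D_j\subseteq G_jD$ is the image of one on $D$. Since $G_j\ge0$, we have $\theta(G_jb,G_j\bar b)\ge\theta(b,\bar b)$. Hence $\rho(D_j)\le\rho(D)$. □

The next lemma, proved in Appendix A, evaluates the bound.

**Lemma 4.2.** *Let $D\subseteq\mathbb R^r_+$ be convex and contain a non-zero vector.*

*(a) $1\le\rho(D)\le\dim\operatorname{span}D$, and $\rho(\mathbb R^k_+)=k$.*

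*(b) $\rho(\{1\}\times\mathbb R^k_+)=\max\{4/3,\,k\}$ for $k\ge1$.*

*(c) If $D$ is an ellipsoid, then $\rho(D)\le2$.*

*(d) $\rho(D)=1$ if and only if $D$ lies on a ray from the origin.*

Part (d) gives a dichotomy for rational polyhedral types. If $D$ lies on a ray from the origin, the problem over polytopes has a fully polynomial approximation scheme. Otherwise, it has no polynomial-time approximation scheme unless $\mathbf P=\mathbf{NP}$.

### 4.2 Worst Case Instances for Local Policies.

No local policy improves on Theorem 4.1 in the worst case, even with unlimited computation.

**Theorem 4.3.** *For every convex $D\subseteq\mathbb R^r_+$ containing a non-zero vector, the supremum of $z_{\mathsf{AR}}/z_{\mathsf{Loc}}$ over instances of column type $D$ is $\rho(D)$. The same holds for $z_{\mathsf{AR}}/z_{\mathsf{Quo}}$ with the default description.*

*Proof.* By Lemma 3.1 and Theorem 4.1, it suffices to exhibit $z_{\mathsf{AR}}/z_{\mathsf{Loc}}>\gamma$ for each $1\le\gamma<\rho(D)$. Take $b^0,\dots,b^{N-1}$ from Lemma 2.2, with $\bar b>0$ and $r\ge2$ coordinates. Choose $K$ such that $b^s\le K\bar b$ for all $s$. Repeating the list makes $N$ arbitrarily large without changing $\mu$ or $K$.

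The columns are the points $j\in\mathbb Z_N^r$, with $d_j=N^{-r}$. The rows are the axis-parallel lines, and a line in direction $i$ has capacity $N\bar b_i$. Set $A=0$ and $c=0$. A column *in state $s$* has entry $b^s_i$ in the line through it in direction $i$, and zero in all lines that miss it. Let $\mathcal U$ be the convex hull of the following scenarios.

- *Balanced scenarios.* For $t\in\mathbb Z_N$, column $j$ is in state $t+j_1+\dots+j_r \bmod N$.
- *Line scenarios.* Start from balanced scenario $0$, choose one line, and change the states on that line arbitrarily.

In a balanced scenario, each line contains each state once. The all-ones vector therefore uses every capacity exactly.

Consider any convex combination $B$ of scenarios. Let $\omega_j$ be the total weight of the line scenarios whose line contains $j$, so that $\sum_j\omega_j\le N$. Then $B$ is at most a convex combination of balanced scenarios with $\omega_jK\bar b$ added to each column $j$.

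Let $\epsilon=N^{-1/2}$. Set $y_j=1/(1+\epsilon K)$ if $\omega_j\le\epsilon$, and $y_j=0$ otherwise. This solution is feasible, and it omits at most $N^{3/2}$ of the $N^r$ columns. Hence

$$
z_{\mathsf{AR}}\ge\frac{1-N^{-1/2}}{1+KN^{-1/2}}.
$$

Now take a feasible local policy, and let $y_j(s)$ be its decision for column $j$ in state $s$. For a line $\ell$ in direction $i$, some line scenario puts all of $\ell$ in state $s$. Thus $b^s_i\sum_{j\in\ell}y_j(s)\le N\bar b_i$. Summing over parallel lines and choosing the best $i$ gives

$$
N^{-r}\sum_jy_j(s)\le\theta(b^s,\bar b).
$$

Across the $N$ balanced scenarios, each column takes each state once. The average value of the policy over these scenarios is therefore at most $\mu$. So $z_{\mathsf{Loc}}\le\mu<1/\gamma$, and a large $N$ completes the proof. □

## 5 $O((k+\log n)\log m)$ Bound for Coupled Column-wise and Constraint-wise Sets.

We call $\mathcal U$ *$k$-coupled* if it has a description

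$$
\mathcal W=\{(B,\xi)\mid(b_j,\xi_j)\in C_j\ \ \forall j,\quad B^Te_i\in R_i\ \ \forall i,\quad\xi\in\Xi\}.\tag{5.1}
$$

Here $e_i$ is the $i$-th unit vector, and $C_j\subseteq\mathbb R^m_+\times\mathbb R^k$, $R_i\subseteq\mathbb R^n_+$ and $\Xi\subseteq\mathbb R^{kn}$ are compact and convex. Each $R_i$ is down-monotone, and each $C_j$ is down-monotone in $b_j$. No monotonicity is required in $\xi$.

For $k=0$, these are the column-wise and constraint-wise sets of [2]. For $k=1$, we may take $\xi_j$ to be an upper bound on a monotone norm of $b_j$ and impose any convex constraints on these bounds. This includes (1.2), and the non-negative part of the unit ball of any mixed norm built from monotone norms.

**Theorem 5.1.** *Let $\mathcal U$ be $k$-coupled, and let $T=\lceil11(k+1)+5\ln(4n)\rceil$. For the description (5.1),*

$$
z_{\mathsf{AR}}\le8T(1+\ln4m)\cdot z_{\mathsf{Quo}}.
$$

The difficulty is that $\Xi$ is arbitrary, so the rounding must preserve every $\bar\xi_j$ exactly. We use exponential clocks (see [7]) to select rows for all columns at once. The next lemma shows that a constant share of each column can then be moved onto selected rows without changing its statistics. Its proof is the sample-compression argument [13] for $\epsilon$-nets [15].

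**Lemma 5.2.** *Let $\lambda$ be a probability vector on $[m]$ with support $S$. Let $\xi^i\in\mathbb R^k$ and $\bar\xi=\sum_i\lambda_i\xi^i$. Let $X_{it}$, for $i\in[m]$ and $t\in[T]$, be independent exponential variables of mean one, and put*

$$
H=\Big\{i\ \Big|\ \lambda_i\ge\tfrac1{4m},\ \ \min_tX_{it}\le\lambda_i\Big\}.
$$

*With probability at least $1-1/(4n)$, some probability vector $\pi$ on $S$ satisfies $\sum_i\pi_i\xi^i=\bar\xi$ and $\pi(H)\ge1/4$.*

*Proof.* Let $Y_t=\min_{i\in S}X_{it}/\lambda_i$, and let $I_t$ attain this minimum. Then $I_t$ has distribution $\lambda$ and is independent of $Y_t$, which is exponential with mean one. Call round $t$ *useful* if $Y_t\le1$ and $\lambda_{I_t}\ge1/(4m)$. In a useful round, $I_t\in H$.

For $J\subseteq[T]$, let $P_J\subseteq\mathbb R^{k+1}$ be the polyhedron of affine functions $f$ such that

$$
f(\bar\xi)\le\tfrac14,\qquad f(\xi^i)\ge0\ \ \forall i\in S,\qquad f(\xi^{I_t})\ge1\ \ \text{for all useful }t\in J .
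$$

When $P_J$ is non-empty, let $f_J$ be its unique point of minimum Euclidean norm.

Suppose that the required $\pi$ does not exist. Consider the linear program that maximizes $\pi(H)$ over probability vectors on $S$ with mean $\bar\xi$. It is feasible, and its value is below $1/4$. Its dual gives an affine $f$ with $f(\bar\xi)<1/4$ and $f(\xi^i)\ge\mathbf 1[i\in H]$ on $S$. Thus $P_{[T]}$ is non-empty.

By the optimality conditions and Carathéodory's theorem, at most $k+1$ constraints certify that $f_{[T]}$ has minimum norm. Hence $f_{[T]}=f_J$ for some $J$ with $|J|\le k+1$.

Now fix $J$ and condition on the rounds in $J$, with $P_J$ non-empty. By Markov's inequality, the indices with $f_J(\xi^i)\ge1$ have $\lambda$-mass at most $1/4$. The indices with $\lambda_i<1/(4m)$ also have mass at most $1/4$. So each round $t\notin J$, independently, is useful and has $f_J(\xi^{I_t})<1$ with probability at least $(1-1/e)/2>0.3$. Any such round excludes $f_J$ from $P_{[T]}$.

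The probability of failure is therefore at most

$$
\sum_{|J|\le k+1}0.7^{\,T-|J|}\ \le\ 10^{k+1}\sum_{J\subseteq[T]}0.1^{|J|}\,0.7^{\,T-|J|}\ =\ 10^{k+1}\,0.8^{\,T}\ \le\ \frac1{4n}.
$$

The last step uses $0.8^{11}<0.1$ and $0.8^5<1/e$. □

**Proof of Theorem 5.1.** Consider a fractional scenario and a vector $g\ge0$. Draw one family $(X_{it})$, shared by all columns, and set

$$
\tilde v_i=v_i\sum_{t=1}^T\min\{1/X_{it},\,4m\}.
$$

Since $\Pr[1/X_{it}>u]\le\min\{1,1/u\}$, each term of the sum has mean at most $1+\ln4m$. With probability at least $1/2$,

$$
g^T\tilde v\le2T(1+\ln4m)\,g^Tv.\tag{5.2}
$$

Apply Lemma 5.2 to each column $j$, with the weights $\lambda_{ij}$ and points $\xi^{ij}$. With probability at least $3/4$, it succeeds for all columns and gives sets $H_j$ and probability vectors $(\pi_{ij})_i$. Fix an outcome in which this happens and (5.2) holds.

Define $B_{ij}=\pi_{ij}\beta_{ij}$. Down-monotonicity gives $(\beta_{ij}e_i,\xi^{ij})\in C_j$, so

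$$
(b_j,\bar\xi_j)=\sum_i\pi_{ij}\,(\beta_{ij}e_i,\xi^{ij})\in C_j .
$$

Row $i$ of $B$ is at most row $i$ of $B^i$, and hence lies in $R_i$. Finally, $\bar\xi\in\Xi$. Therefore $B\in\mathcal U$.

For $i\in H_j$ we have $\tilde v_i\ge v_i/\lambda_{ij}$, so (3.4) gives $\tilde v_i\beta_{ij}\ge d_j$. It follows that

$$
b_j^T\tilde v\ge d_j\sum_{i\in H_j}\pi_{ij}\ge d_j/4 .
$$

The pair $(B,4\tilde v)$ shows that $\mathcal W$ is $8T(1+\ln4m)$-roundable. Lemma 3.3 completes the proof. □

For $k=0$, the functions $a_j$ are constants and $z_{\mathsf{Quo}}=z_{\mathsf{Rob}}$. The theorem then recovers the $O(\log n\log(m+n))$ bound of [2].

A linear dependence on $k$ is unavoidable. The simplex $D=\mathsf{conv}\{e_1,\dots,e_{k+1}\}$ has $\rho(D)=k+1$, by the proof of Lemma 4.2(a). Given a polytope of this type, take $\xi_j$ to be the first $k$ barycentric coordinates of column $j$. This makes its down-monotone hull $k$-coupled, and passing to that hull does not change $\Phi$. By Theorem 2.1, for fixed $k\ge1$ no constant ratio below $k+1$ is achievable in polynomial time unless $\mathbf P=\mathbf{NP}$.

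## 6 Multi-stage Problems.

Suppose that the columns are revealed over several stages, in any order, and that $y_j$ must be fixed in the stage that reveals $b_j$. Let $z_{\mathsf{MS}}$ be the best worst-case value of a non-anticipative policy.

**Corollary 6.1.** *Quota policies are feasible for the multi-stage problem. Theorems 2.1, 4.1 and 5.1 hold with $z_{\mathsf{MS}}$ in place of $z_{\mathsf{AR}}$.*

*Proof.* Local policies are non-anticipative, so $z_{\mathsf{Quo}}\le z_{\mathsf{MS}}\le z_{\mathsf{AR}}$. This gives both upper bounds. In the instances of Section 2, distinct second-stage columns use disjoint rows. The optimal recourse is therefore local for every $x$, and the two problems coincide. □

## 7 Conclusion.

When columns may be coupled by arbitrary convex constraints, the adaptivity gap of local policies is exactly $\rho(D)$, a quantity defined from a single column. Quota policies attain it. For rational polyhedral types, it is also the threshold of polynomial-time approximation unless $\mathbf P=\mathbf{NP}$. The near agreement between an adaptivity gap and a hardness factor found in [2] thus becomes an equality in this setting.

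These thresholds are worst-case statements over all couplings, and restricted couplings can be easier, as Theorem 5.1 shows. For $k$-coupled sets we have shown that a factor linear in $k$ is necessary. We have not determined whether the product $k\log m$ is necessary.

## A Proof of Lemma 4.2.

A distribution with a zero atom has $\mathbb E\theta=\infty$, so we may ignore it.

**(a)** A constant vector shows that $\rho(D)\ge1$. Let $b$ have atoms $b^s$ and mean $\bar b$, and put $\theta_s=\theta(b^s,\bar b)>0$. Then

$$
\mathbb E[1/\theta]\le\max\Big\{\sum_s\pi_s/\theta_s\ \Big|\ \sum_s\pi_sb^s=\bar b,\ \pi\ge0\Big\}.
$$

Every feasible $\pi$ has $\pi_sb^s\le\bar b$, so $\pi_s\le\theta_s$. A basic optimal solution has at most $\dim\operatorname{span}D$ positive entries. Hence $\mathbb E[1/\theta]\le\dim\operatorname{span}D$, and Jensen's inequality gives the upper bound. For the uniform distribution on the $k$ unit vectors, $\theta=1/k$.

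**(b)** Write $b=(1,\xi)$ and let $Z=\sum_{l:\,\bar\xi_l>0}\xi_l/\bar\xi_l$, so that $\mathbb EZ\le k$. For every $\tau\ge2$,

$$
\theta(b,\bar b)\ge\min\{1,1/Z\}\ge2/\tau-Z/\tau^2 .
$$

Taking $\tau=\max\{2,k\}$ gives $\mathbb E\theta\ge3/4$ for $k=1$ and $\mathbb E\theta\ge1/k$ for $k\ge2$. The first bound is attained when $\xi$ is uniform on $\{0,2\}$. The second is attained when $\xi$ is a uniformly random unit vector $e_l$.

**(c)** Write $D=\{G(1,\xi)\mid\|\xi\|_2\le1\}$ for a linear map $G$. Since $D$ is non-negative, $G$ maps the second-order cone into the non-negative orthant. Let $\xi$ be random with mean $\bar\xi$. If $\|\bar\xi\|=1$, then $\xi$ is constant and $\theta=1$. Otherwise, put

$$
t=\frac{1-\|\bar\xi\|^2}{2(1-\bar\xi^T\xi)}\in(0,1].
$$

Then $(1-t)^2-\|\bar\xi-t\xi\|^2=t^2(1-\|\xi\|^2)\ge0$. So $(1,\bar\xi)-t(1,\xi)$ lies in the cone, and $\theta\ge t$. Since $\mathbb E[1/t]=2$, Jensen's inequality gives $\mathbb E\theta\ge1/2$.

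**(d)** If $D$ lies on a ray from the origin, apply (a). Otherwise $D$ contains two non-proportional vectors, which we write as $\bar b\pm u$. The ratios $u_i/\bar b_i$ over the support of $\bar b$ are not all equal. Let $\alpha_+>\alpha_-$ be the largest and the smallest. For the uniform distribution on $\bar b\pm\epsilon u$,

$$
\mathbb E\theta=\frac12\Big(\frac1{1+\epsilon\alpha_+}+\frac1{1-\epsilon\alpha_-}\Big)=1-\frac\epsilon2(\alpha_+-\alpha_-)+O(\epsilon^2),
$$

which is less than one for small $\epsilon>0$. □

## B Proof of Theorem 3.2.

A constraint that is affine in $(B,\xi)$ and must hold on a polytope has a linear reformulation of polynomial size, by duality. So only (3.2) needs attention. Let $\hat B_{ij}=\max\{B_{ij}\mid B\in\mathcal U\}$. If $\hat B_{ij}=0$, then (3.2) holds automatically. Fix a pair $(i,j)$ with $\hat B_{ij}>0$.

**The conic formulation.** Constraint (3.2) says that the convex set

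$$
Z=\{(B_{ij},\ a_j(\xi_j)-s_{ij})\mid(B,\xi)\in\mathcal W\}
$$

is disjoint from the open convex set $\{(\beta,u)\mid\beta>0,\ u>q_{ij}/\beta\}$. A separating line has a non-negative normal. It cannot be vertical, since $Z$ contains a point with $\beta>0$. Hence there is $w\ge0$ such that

$$
a_j(\xi_j)-s_{ij}\le2\sqrt{q_{ij}w}-wB_{ij}\qquad\text{on }\mathcal W.\tag{B.1}
$$

Conversely, (B.1) implies (3.2), because $\beta(2\sqrt{qw}-w\beta)\le q$. Replacing $\sqrt{q_{ij}w}$ by a variable $t$ with $t^2\le q_{ij}w$ gives the second-order cone program.

**The linear program.** We may assume that $1/\epsilon\ge2$ is an integer. Let $\ell_\tau(\beta)=2/\tau-\beta/\tau^2$, the tangent to $1/\beta$ at $\tau$. Use the grid

$$
\mathcal T_{ij}=\{\hat B_{ij}(1-\epsilon)^l\mid l=-1,0,\dots,\lceil\epsilon^{-1}\ln(mn/\epsilon)\rceil\}.
$$

Introduce variables $q_{ij\tau}\ge0$ with $\sum_{\tau\in\mathcal T_{ij}}q_{ij\tau}\le q_{ij}$, and replace (3.2) by

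$$
a_j(\xi_j)-s_{ij}\le\sum_{\tau\in\mathcal T_{ij}}q_{ij\tau}\,\ell_\tau(B_{ij})\qquad\text{on }\mathcal W.\tag{B.2}
$$

Since $\beta\ell_\tau(\beta)\le1$, this is a restriction of $\Pi_{\mathsf{Quo}}$. It is a linear program of polynomial size. We show that its value is at least $(1-\epsilon)^2z_{\mathsf{Quo}}$.

Take a feasible solution $(x,z,a,q,s)$ of $\Pi_{\mathsf{Quo}}$. By (B.1), there is $\tau>0$ such that $a_j(\xi_j)-s_{ij}\le q_{ij}\ell_\tau(B_{ij})$ on $\mathcal W$. Indeed, take $\tau=\sqrt{q_{ij}/w}$ if $q_{ij}w>0$, and $\tau=\hat B_{ij}$ otherwise.

Averaging the maximizers of the entries gives a point $(B^\circ,\xi^\circ)\in\mathcal W$ with $B^\circ\ge\hat B/(mn)$. Define

$$
a_j'(\xi_j)=a_j\big((1-\epsilon)\xi_j+\epsilon\xi_j^\circ\big),\qquad\beta'=(1-\epsilon)B_{ij}+\epsilon B_{ij}^\circ .
$$

By convexity of $\mathcal W$, the functions $a'_j$ satisfy (3.1), and $a_j'(\xi_j)-s_{ij}\le q_{ij}\ell_\tau(\beta')$ on $\mathcal W$.

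The value $\beta'$ always lies in $[\epsilon\hat B_{ij}/(mn),\ \hat B_{ij}]$. Since $\ell_\tau(\beta')$ increases as $\tau$ moves toward $\beta'$, we may take $\tau$ in this interval too. Choose $\tau'\in\mathcal T_{ij}$ with $\tau/(1-\epsilon)\le\tau'\le\tau/(1-\epsilon)^2$. Then

$$
\ell_\tau(\beta')\le\frac2\tau-\frac{(1-\epsilon)B_{ij}}{\tau^2}\le\frac2\tau-\frac{B_{ij}}{\tau\tau'}=\frac{\tau'}\tau\,\ell_{\tau'}(B_{ij}).
$$

Let $\kappa=(1-\epsilon)^2$. Set $q_{ij\tau'}=\kappa(\tau'/\tau)q_{ij}\le q_{ij}$, and set the other grid variables to zero. Then $(x,\kappa z,\kappa a',q,\kappa s)$ satisfies (3.1), (3.3) and (B.2). Its value is $c^Tx+\kappa z\ge\kappa(c^Tx+z)$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. □
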